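# A convergence theory for the atoms of the conditional gradient augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional gradient augmented Lagrangian method (CGAL) returns a weighted average of *atoms*, the outputs of its linear minimization oracle. Its published guarantee is $O(1/\sqrt k)$ and concerns this average. We ask what the atoms themselves do. On every strictly complementary semidefinite program with a rank-one solution and a unique multiplier, the atoms of the unmodified method converge from any starting point. Unless they reach the solution in finitely many steps, their rate is $\exp(-(\gamma+o(1))\sqrt k)$, with $\gamma$ in an explicit finite set. The linear rate reported from experiments therefore does not hold asymptotically. We also show that CGAL with a constant dual step is exactly the Schedule-Free method applied to the dual problem. Under a bound on that step, this gives a dimension-free bound on the total error of all atoms, and it extends the rate to recovery problems with non-unique multipliers and no Slater point. Finally, under Slater's condition, the cap that CGAL places on its multipliers can be removed.

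## 1 INTRODUCTION

We study the method CGAL of Yurtsever, Fercoq and Cevher (2019) on the problem

$$\text{minimize } f(x)=\langle c,x\rangle\quad\text{subject to}\quad x\in\mathcal X,\quad Ax=b. \tag{P}$$

Here $\mathcal X$ is convex and compact, $A$ is linear, and the problem is feasible. The main example is a semidefinite program (SDP) with fixed trace. Each iteration of CGAL minimizes a linear function over $\mathcal X$. We call the minimizer $s_k$ an atom. For an SDP it is a rank-one matrix, found by one eigenvector computation.

The theory of CGAL concerns the average $x_k$ of the atoms. Its authors also plot the atoms in one experiment (their Section 5.3). There the atoms approach the solution rapidly, while those of the quadratic penalty method HCGM do not. The authors describe the rate as linear, and they connect it to the solution being an extreme point.

This suggests a question: *when do the atoms of CGAL solve the problem on their own, and how fast?* If the atoms converge, their averages have the same limit. For an SDP, a rank-one solution is therefore necessary. We prove the following results.

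- **The rate.** With strict complementarity and a unique multiplier, a rank-one solution is also sufficient. The atoms, the multipliers and the feasibility gap converge like $e^{-\gamma\sqrt k}$. The objective residual of $x_k$ has exact order $k^{-2}$, and the atoms of HCGM have error of exact order $k^{-1/2}$, apart from trivial cases (Theorem 3.3).
- **Degenerate problems.** With a suitable constant dual step, the errors of the atoms have a bounded sum and $x_k$ converges at the rate $O(1/k)$. The constants are explicit, and neither a unique multiplier nor a Slater point is needed (Theorem 3.4). On recovery SDPs the atoms again converge like $e^{-\gamma\sqrt k}$ (Theorem 3.5).
- **Extremality is not sufficient.** The atoms can fail to converge when the unique solution is an extreme point (Proposition 5.1).
- **The cap is unnecessary.** Yurtsever et al. (2019, Appendix B) leave open whether their guarantee survives without a cap on the multipliers. It does, under their own assumptions (Theorem 3.2).

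Section 2 collects the background, and Section 3 states the guarantees. Section 4 compares them with earlier work. Section 5 treats examples, and Section 6 concludes. The proofs are in the appendix.

**Notation.** Norms are Euclidean (Frobenius for matrix variables), and linear maps carry the operator norm. We write $A^\top$ for the adjoint and $T^+$ for the pseudoinverse. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the problem and on the run. The oracle is exact and returns an extreme point.

## 2 PRELIMINARIES

### 2.1 Duality

Let $E=\operatorname{span}(A\mathcal X-b)$. Components orthogonal to $E$ do not affect the Lagrangian, so we take all multipliers in $E$. Uniqueness of the multiplier means uniqueness in $E$. Define

$$d(w)=\min_{x\in\mathcal X}\ \langle c,x\rangle+\langle w,Ax-b\rangle,\qquad h(w)=f^\star-d(w).$$

The function $h$ is convex, Lipschitz and nonnegative, and its zeros are the dual solutions. Given a dual solution $y^\star$, we measure the error of $x\in\mathcal X$ by

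$$\Delta(x)=\langle c,x\rangle+\langle y^\star,Ax-b\rangle-f^\star\ge0 .$$

If $s$ attains the minimum in $d(w)$ and $g=As-b$, then

$$-g\in\partial h(w),\qquad \langle g,y^\star-w\rangle=h(w)+\Delta(s). \tag{1}$$

Moreover $-\|y^\star\|\|g\|\le f(s)-f^\star\le\|w\|\|g\|$. The residual of an atom thus certifies its accuracy.

We call (P) **regular** if there are $x^\star$, $y^\star$ and a symmetric positive definite $H$ on $E$ with the following property. For $w$ near $y^\star$, every minimizer $s$ in $d(w)$ satisfies

$$s=x^\star+O(\|w-y^\star\|),\qquad As-b=-H(w-y^\star)+o(\|w-y^\star\|). \tag{2}$$

Integrating along segments gives $h(y^\star+u)=\frac12\langle Hu,u\rangle+o(\|u\|^2)$. Hence $x^\star$ and $y^\star$ are the unique solutions. Slater's condition $b\in\operatorname{relint}A\mathcal X$ also holds. Otherwise some nonzero $u\in E$ would satisfy $\langle u,Ax-b\rangle\ge0$ on $\mathcal X$, and $y^\star+u$ would be a second dual solution.

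### 2.2 Rank-One Semidefinite Programs

Let $\mathcal X=\{x\succeq0:\operatorname{tr}x=1\}$, and let $x^\star=vv^\top$ solve (P). Put

$$S(w)=c+A^\top w-\langle c+A^\top w,x^\star\rangle I .$$

Then $h(w)=-\lambda_{\min}(S(w))$ and $\Delta(x)=\langle S(y^\star),x\rangle$. Every dual solution $\bar y$ has $S(\bar y)\succeq0$ and $S(\bar y)v=0$. In the splitting $\mathbb Rv\oplus v^\perp$, we can therefore write

$$S(w)=\begin{pmatrix}0&(J(w-\bar y))^\top\\ J(w-\bar y)&T(w)\end{pmatrix},$$

where $J:E\to v^\perp$ is linear and $T$ is affine. Let $B$ be the adjoint of the linear part of $T$. If the atom $s$ at $w$ is the projector onto $v+\zeta$, with $\zeta\perp v$, then

$$J(w-\bar y)=-\big(T(w)+h(w)I\big)\zeta,\qquad As-b=\frac{2J^\top\zeta+B(\zeta\zeta^\top)}{1+\|\zeta\|^2}. \tag{3}$$

The first identity is the eigenvalue equation. The second follows by pairing $s$ with the linear part of $S$.

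A dual solution $y^\star$ is **strictly complementary** if $T(y^\star)\succeq\delta I$ for some $\delta>0$. In that case

$$\Delta(x)\ge\delta(1-v^\top xv)\ge\tfrac\delta2\|x-x^\star\|^2\qquad(x\in\mathcal X). \tag{4}$$

Also, (3) gives the expansions (2) with $H=2J^\top T(y^\star)^{-1}J$. If $Ju=0$, then $y^\star+tu$ is optimal for small $t$. So *a strictly complementary rank-one SDP with a unique multiplier is regular.*

### 2.3 The Schedule-Free Method

The Schedule-Free method of Defazio et al. (2024) maximizes a concave function using three sequences. A base sequence $z_k$ takes supergradient steps with a constant step-size. A second sequence $y_k$ is its uniform average. The supergradients are evaluated at a point $w_k$ between the two.

## 3 ALGORITHM

We recall CGAL for a convex $f$ with $L_f$-Lipschitz gradient and a constraint $Ax\in\mathcal K$, where $\mathcal K$ is closed and convex. In this setting $E=\operatorname{span}(A\mathcal X-\mathcal K)$. Only Theorem 3.2 uses this generality.

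> **CGAL.** Input: $x_1\in\mathcal X$, $y_1\in E$, $\lambda_0>0$. For $k=1,2,\dots$:
>
> 1. $\eta_k=2/(k+1)$ and $\lambda_k=\lambda_0\sqrt{k+1}$.
> 2. $r_k=\operatorname{proj}_{\mathcal K}(Ax_k+y_k/\lambda_k)$ and $w_k=y_k+\lambda_k(Ax_k-r_k)$.
> 3. $s_k\in\arg\min_{x\in\mathcal X}\langle\nabla f(x_k)+A^\top w_k,x\rangle$.
> 4. $x_{k+1}=x_k+\eta_k(s_k-x_k)$.
> 5. $\bar r_{k+1}=\operatorname{proj}_{\mathcal K}(Ax_{k+1}+y_k/\lambda_{k+1})$.
> 6. $y_{k+1}=y_k+\sigma_{k+1}(Ax_{k+1}-\bar r_{k+1})$.

Let $D$ be an upper bound on the diameter of $\mathcal X$, and let $D_{\mathcal Y}\ge\|y_1\|$. The recommended rule **(const.)** takes the largest $\sigma_{k+1}\in[0,\lambda_0]$ that satisfies the cap $\|y_{k+1}\|\le D_{\mathcal Y}$ and the condition

$$\sigma_{k+1}\|Ax_{k+1}-\bar r_{k+1}\|^2\le\tfrac12\eta_k^2\big(L_f+\lambda_{k+1}\|A\|^2\big)D^2. \tag{5}$$

HCGM is the case $\sigma_k\equiv0$, $y_1=0$.

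### 3.1 Dual Form of CGAL

For (P), write $e_k=Ax_k-b$ and $g_k=As_k-b$. Then $w_k=y_k+\lambda_ke_k$, and for $k\ge2$,

$$x_k=\frac2{k(k-1)}\sum_{i<k}i\,s_i,\qquad e_k=\frac2{k(k-1)}\sum_{i<k}i\,g_i . \tag{6}$$

**Proposition 3.1.** *Let $\sigma_k\equiv\lambda_0$ and $z_k=y_k+\lambda_0(k-1)e_k$. Then*

$$z_{k+1}=z_k+2\lambda_0g_k,\qquad y_k=\frac1k\sum_{i\le k}z_i,\qquad w_k=y_k+\frac{\sqrt{k+1}}{k-1}(z_k-y_k),$$

*where the last identity is for $k\ge2$.*

*Proof.* We have $z_{k+1}=y_k+\lambda_0(k+1)e_{k+1}$ and $(k+1)e_{k+1}=(k-1)e_k+2g_k$. These give the first identity. The first of them also gives $(k+1)y_{k+1}=ky_k+z_{k+1}$, and $z_1=y_1$. The last identity follows from the definitions. ∎

So CGAL with a constant dual step is the Schedule-Free method on $d$. The penalty only decides where the oracle is queried on the line through $y_k$ and $z_k$.

Formally, in the time $t=2\sqrt k$, the multipliers follow

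$$y''+\frac3t\,y'=2\lambda_0\nabla d(y+y').$$

This is the accelerated flow of Su, Boyd and Candès (2016), with the implicit damping of Alecsa, László and Pinţa (2021). It indicates why $\sqrt k$ appears below, but the proofs do not use it.

### 3.2 Theoretical Guarantees

**Theorem 3.2.** *Let $f$ and $\mathcal K$ be general, and assume Slater's condition $0\in\operatorname{relint}(A\mathcal X-\mathcal K)$. For any dual steps $\sigma_k\in[0,\lambda_0]$ that satisfy (5), the sequences $y_k$ and $w_k$ are bounded.*

A run of (const.) without a cap therefore coincides with a run whose cap is finite and large enough. It inherits the $O(1/\sqrt k)$ bounds on the objective residual and the feasibility gap in Yurtsever et al. (2019, Theorem 3.1).

For $t>0$, define

$$\gamma_\pm(t)=2t\pm2\sqrt{\max\{t^2-2t,\,0\}} .$$

**Theorem 3.3.** *Let (P) be regular. Run CGAL with (const.), any starting point, any $\lambda_0>0$, and any cap $D_{\mathcal Y}\in(\|y^\star\|,\infty]$.*

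*(a) We have $\sigma_k=\lambda_0$ for all large $k$.*

*(b) Either $(s_k,y_k,Ax_k)=(x^\star,y^\star,b)$ for all large $k$, or*

$$\limsup_{k\to\infty}\frac{\log\|s_k-x^\star\|}{\sqrt k}=\lim_{k\to\infty}\frac{\log\big(\|y_k-y^\star\|+\|Ax_k-b\|\big)}{\sqrt k}=-\gamma,$$

*where $\gamma$ equals $\gamma_-(\lambda_0\mu)$ or $\gamma_+(\lambda_0\mu)$ for an eigenvalue $\mu$ of $H$.*

*(c) We have $k^2(f(x_k)-f^\star)\to2\sum_{i\ge1}i\,\Delta(s_i)<\infty$. The limit is positive unless every atom equals $x^\star$.*

*(d) If instead $\sigma_k\equiv0$, then $\lambda_k(Ax_k-b)\to y^\star-y_1$ and $\lambda_k(As_k-b)\to\frac34(y^\star-y_1)$.*

On a fixed regular problem, reading off the atom gives accuracy $\varepsilon$ after $O(\log^2(1/\varepsilon))$ iterations, with no change to the algorithm. The iterate $x_k$ needs order $\varepsilon^{-1/2}$ iterations.

The theorem also describes the effect of tuning. We have $\gamma_-(t)\ge\min\{2t,2\}$. The maximum of $\gamma_-$ is $\gamma_-(2)=4$, and $\gamma_-(t)\to2$ as $t\to\infty$. Every $\lambda_0\ge1/\lambda_{\min}(H)$ thus gives $\gamma\ge2$, whatever the condition number of $H$.

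### 3.3 Extension for Degenerate Problems

In recovery problems the multiplier is typically not unique, and Slater's condition can fail. We now assume only that some dual solution $y^\star$ and some $\Lambda>0$ satisfy

$$\Delta(x)\ge\Lambda\|Ax-b\|^2\qquad(x\in\mathcal X). \tag{7}$$

By convexity, it suffices to check (7) at extreme points. By (4), every strictly complementary rank-one SDP satisfies it with $\Lambda=\delta/(2\|A\|^2)$. Put

$$G=\max_{x\in\mathcal X}\|Ax-b\|,\qquad R=\|y_1-y^\star\|+4\lambda_0G .$$

**Theorem 3.4.** *Assume (7), and let $\sigma_k\equiv\lambda_0\le\Lambda/2$. Then $y_k$ converges to a dual solution, and*

$$\sum_{k\ge1}\Delta(s_k)\le\frac{3R^2}{2\lambda_0}.$$

*For every $k\ge2$,*

$$\|Ax_k-b\|\le\frac{3R}{\lambda_0k},\qquad |f(x_k)-f^\star|\le\frac{3R(R+\|y^\star\|)}{\lambda_0k},\qquad h(y_k)\le\frac{R^2}{2\lambda_0k}.$$

*The run coincides with that of (const.) if $D_{\mathcal Y}\ge\|y^\star\|+2R$ and $\|A\|D\ge2R/\lambda_0$.*

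For a strictly complementary rank-one SDP, this gives $\sum_k\|s_k-x^\star\|^2\le3R^2/(\lambda_0\delta)$. The limit of $y_k$ may still lie on the boundary of the dual solution set, where the smallest eigenvalue is multiple and $d$ is not differentiable. The next theorem includes that case.

**Theorem 3.5.** *In Theorem 3.4, let (P) be a rank-one SDP and let $y^\star$ be strictly complementary. Assume that $A(v\zeta^\top+\zeta v^\top)\ne0$ for all nonzero $\zeta\perp v$. Then either $s_k=x^\star$ for all large $k$, or*

$$\limsup_{k\to\infty}\frac{\log\|s_k-x^\star\|}{\sqrt k}=-\gamma\in(-\infty,0).$$

*Here $\gamma=2$, or $\gamma=\gamma_\pm(\lambda_0\mu)$ for an eigenvalue $\mu$ of the matrix $\bar H$ in (17). In both cases $\|x_k-x^\star\|=O(k^{-2})$.*

## 4 RELATED WORK

We know of no earlier theorem on the atoms of CGAL. The closest results concern its averaged iterates or other algorithms.

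**Yurtsever et al. (2018, 2019, 2021)** prove $O(1/\sqrt k)$ rates for HCGM, CGAL and a sketched version of CGAL. Both analyses of CGAL impose a bound on the multipliers. The observation that the atoms can converge quickly is theirs.

**Gidel et al. (2018)** and **Silveti-Falls et al. (2020)** analyze related augmented Lagrangian methods with different parameter rules. The latter prove convergence of their multipliers, with vanishing dual steps. **Wang, Pong and Woodstock (2026)** obtain an $O(1/\sqrt k)$ rate for a related method with inequality constraints.

**Wirth, Kerdreux and Pokutta (2023)** prove $O(k^{-2})$ rates for open-loop conditional gradient methods under curvature assumptions, without a dualized constraint. Theorem 3.3(c) shows that CGAL attains this order despite its growing penalty.

**Ding and Grimmer (2023)** prove linear convergence of spectral bundle methods under strict complementarity. **Liao and Zheng (2025)** prove it for a bundle-based augmented Lagrangian method whose models are quadratically accurate. On regular SDPs these methods, which solve a subproblem at each iteration, are asymptotically faster than CGAL. The linear rate of Ding and Grimmer requires as many eigenvectors per iteration as the largest nullity of an optimal slack matrix. That number exceeds one when the multiplier is not unique.

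**Davis and Jiang (2024)** give a subgradient method with local complexity $O(\log^3(1/\varepsilon))$ near structured, isolated minimizers. The dual solutions in Theorem 3.5 need not be isolated. In that setting we know of no earlier superpolynomial rate for a method that uses one eigenvector per iteration and a bounded number of dual vectors.

**Defazio et al. (2024)** prove the conversion inequality for the Schedule-Free method that underlies (13) below. **Goujaud, Taylor and Dieuleveut (2022)** obtain $O(1/k)$ rates for convex functions with a quadratic upper bound, which is the dual form of (7). Theorem 3.4 combines these ideas through Proposition 3.1. Its proof of point convergence adapts the comparison of two cluster points in **Jang and Ryu (2025)**. The dual reading of conditional gradient steps is developed by **Bach (2015)**.

## 5 EXAMPLES

This section is analytical, and we report no new computations. If the trace is $\tau$ instead of $1$, rescaling gives $H=2\tau J^\top T(y^\star)^{-1}J$.

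### 5.1 Max-cut

Here $\operatorname{tr}x=n$, the constraint is $\operatorname{diag}x=\mathbf 1$, and $E=\mathbf 1^\perp$. Suppose that the relaxation is tight at a sign vector $\chi$, with an optimal slack matrix $S$ of rank $n-1$. Then $Ju=\operatorname{diag}(\chi)u/\sqrt n$, so the problem is regular, with

$$H=2\operatorname{diag}(\chi)\,S^+\operatorname{diag}(\chi).$$

Every $\lambda_0\ge\lambda_{\max}(S)/2$ gives $\|s_k-x^\star\|\le e^{-(2-o(1))\sqrt k}$.

### 5.2 Exact Recovery

In the lifted form of real phase retrieval, a certificate of exact recovery is a vector $u$ such that $A^\top u\succeq0$ has kernel $\mathbb Rv$. Suppose that one exists and that $c=0$. The projection of $tu$ onto $E$ is then a strictly complementary dual solution for every $t>0$, and $\Lambda$ grows linearly in $t$. So Theorem 3.4 applies for **every** $\lambda_0>0$. Theorem 3.5 does too, under its injectivity assumption.

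Next let $\mathcal X$ be a polytope, and let the unique solution of (P) be a vertex of $\mathcal X$. Apply strict complementarity to the linear program over the weights of the vertices. It gives a $y^\star$ with $\Delta\ge\delta>0$ at all other vertices, so (7) holds with $\Lambda=\delta/G^2$. Under Theorem 3.4, the oracle returns the exact solution at all but at most $3R^2/(2\lambda_0\delta)$ iterations. This is an analogue of the perceptron mistake bound.

### 5.3 Generalized Eigenvector Problem

Consider maximizing $\operatorname{tr}(\phi x)$ subject to $x\succeq0$ and $\operatorname{tr}(\psi x)=1$, where $\psi\succ0$. Let the largest generalized eigenvalue $y^\star$ be simple. Normalize its eigenvector by $v^\top\psi v=1$, and assume that $v$ is not an eigenvector of $\psi$. Tune the trace parameter exactly, so that $\tau=\|v\|^2$.

On the domain $\{x\succeq0:\operatorname{tr}x=\tau\}$ the problem is regular, and $H$ is the scalar

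$$\mu=2v^\top\psi\,(y^\star\psi-\phi)^+\psi v>0 .$$

If $\lambda_0\mu\le2$, Theorem 3.3 leaves only one possible exponent, $\gamma=2\lambda_0\mu$.

On the domain $\{x\succeq0:\operatorname{tr}x\le\tau\}$, the solution $vv^\top$ is still unique and extreme. However, the zero matrix ties with it at $y^\star$, and this changes the behavior.

**Proposition 5.1.** *On the latter domain, run CGAL with (const.), $D_{\mathcal Y}>|y^\star|$ and $\lambda_0\mu<2$. Either $(y_k,Ax_k)=(y^\star,b)$ for all large $k$, or $s_k=0$ for infinitely many $k$.*

## 6 CONCLUSIONS

On regular problems, the atoms of CGAL are eventually far more accurate than the point it returns. Their convergence is exponential in $\sqrt k$, and it is due to the multiplier update. Since the residual of an atom certifies its accuracy, monitoring it costs almost nothing.

Three limitations remain. The exponents are asymptotic, and we do not bound the time at which they take over. We do not determine which exponent a given run selects when there are several. Theorems 3.4 and 3.5 require a constant dual step $\lambda_0\le\Lambda/2$, and we do not know whether the atoms converge on all strictly complementary rank-one SDPs without it.

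## A Proof of convergence

Put $\epsilon_k=(k+1)^{-1/2}$ and $\theta_k=\sigma_k/\lambda_k\in[0,\epsilon_k]$. Also put

$$\alpha_k=\eta_k\lambda_{k+1}=2\lambda_0\epsilon_k\big(1+O(1/k)\big),\qquad \beta_k=(1-\eta_k)\frac{\lambda_{k+1}}{\lambda_k}=1-\frac3{2k}+O(k^{-2}).$$

For (P), the vector $q_k=\lambda_ke_k$ satisfies

$$w_k=y_k+q_k,\qquad q_{k+1}=\beta_kq_k+\alpha_kg_k,\qquad y_{k+1}=y_k+\theta_{k+1}q_{k+1}. \tag{8}$$

We use versions of two classical facts, due to Chung and to Perron.

**Lemma A.1.** *Let $t_k,\delta_k\ge0$ and $\pi_k\in[0,1]$ satisfy $t_{k+1}\le(1-\pi_k)t_k+\pi_k\delta_k$ for large $k$. If $\sum\pi_k=\infty$, then $\limsup t_k\le\limsup\delta_k$. If $k\pi_k\to\infty$ and $\delta_k=O(k^{-r})$, then $t_k=O(k^{-r})$.*

*Proof.* Unrolling the recursion gives the first claim, since $\prod(1-\pi_k)=0$ on every tail. For the second, $t_k'=k^rt_k$ eventually satisfies $t'_{k+1}\le(1-\pi_k/2)t'_k+O(\pi_k)$, so it is bounded. ∎

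**Lemma A.2.** *Let $M$ be a real matrix, and let $\xi_{k+1}=\xi_k+\epsilon_k\big(M\xi_k+o(\|\xi_k\|)\big)$. Either $\xi_k=0$ for all large $k$, or $k^{-1/2}\log\|\xi_k\|\to2\operatorname{Re}\omega$ for an eigenvalue $\omega$ of $M$.*

*Proof.* For large $k$, $\xi_k=0$ implies $\xi_{k+1}=0$. So assume that $\xi_k\ne0$ for all large $k$. Let $\ell_k=\log\|\xi_k\|/(2\sqrt k)$.

Take a real $r$ that is not the real part of an eigenvalue. Split $\xi=\xi^++\xi^-$ along the invariant subspaces with real parts above and below $r$. These subspaces admit inner products such that, for some $\kappa>0$,

$$\langle M\xi^+,\xi^+\rangle\ge(r+2\kappa)|\xi^+|^2,\qquad\langle M\xi^-,\xi^-\rangle\le(r-2\kappa)|\xi^-|^2 .$$

Let $n_k=\max\{|\xi_k^+|,|\xi_k^-|\}$. For large $k$,

$$|\xi^+_{k+1}|\ge\big(1+(r+2\kappa)\epsilon_k\big)|\xi_k^+|-\kappa\epsilon_kn_k,\qquad |\xi^-_{k+1}|\le\big(1+(r-2\kappa)\epsilon_k\big)|\xi_k^-|+\kappa\epsilon_kn_k .$$

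The cone $|\xi^+|\ge|\xi^-|$ is thus eventually invariant. Recall that $\sum_{i<k}\epsilon_i\sim2\sqrt k$. If the sequence lies in the cone at some large $k$, then $\liminf\ell_k\ge r+\kappa$. Otherwise $\limsup\ell_k\le r-\kappa$.

Taking $r$ above and below all real parts shows that $\ell_k$ is bounded. The interval $[\liminf\ell_k,\limsup\ell_k]$ contains only real parts of eigenvalues, so it is a single such point. ∎

### A.1 Proof of Theorem 3.2

By (5) and $\sigma_{k+1}\le\lambda_0$, we have $\|y_{k+1}-y_k\|^2=O(k^{-3/2})$. Hence

$$y_{k+1}-y_k=O(k^{-3/4}),\qquad y_k=O(k^{1/4}),\qquad y_{k+1}-\beta_ky_k=O(k^{-3/4}). \tag{9}$$

**Boundedness of $w_k$.** By Slater's condition, $A\mathcal X-\mathcal K$ contains a ball of $E$ with center $0$ and radius $\rho>0$. Choose $\hat x\in\mathcal X$ and $\hat r\in\mathcal K$ with $A\hat x-\hat r=-\rho w_k/\|w_k\|$, read as $0$ if $w_k=0$. Let $\hat g=As_k-\hat r$ and $C=D\max_{\mathcal X}\|\nabla f\|$. Optimality of $s_k$ gives

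$$\langle w_k,\hat g\rangle\le C-\rho\|w_k\|,\qquad \|\hat g\|\le\|A\|D+\rho .$$

Now $\|w_{k+1}\|=\lambda_{k+1}\operatorname{dist}(Ax_{k+1}+y_{k+1}/\lambda_{k+1},\mathcal K)$. Bounding this distance with the point $(1-\eta_k)r_k+\eta_k\hat r\in\mathcal K$, we get

$$\|w_{k+1}\|\le\|y_{k+1}+\beta_k(w_k-y_k)+\alpha_k\hat g\|\le\|\beta_kw_k+\alpha_k\hat g\|+O(k^{-3/4}).$$

Suppose that $\|w_k\|\ge1+2C/\rho$. The inequality $\|a+a'\|\le\|a\|+(2\langle a,a'\rangle+\|a'\|^2)/(2\|a\|)$ gives

$$\|w_{k+1}\|\le\|w_k\|-\tfrac12\rho\alpha_k+O(k^{-3/4}),$$

which is at most $\|w_k\|$ for large $k$. In the other case, $\|w_{k+1}\|\le1+2C/\rho+o(1)$. So $w_k$ is bounded.

**Boundedness of $y_k$.** Put $\bar w_k=y_{k-1}+\lambda_k(Ax_k-\bar r_k)$. Since $I-\operatorname{proj}_{\mathcal K}$ is nonexpansive,

$$\|\bar w_k-w_k\|\le\|y_k-y_{k-1}\|,\qquad y_k=(1-\theta_k)y_{k-1}+\theta_k\bar w_k . \tag{10}$$

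Thus $y_k$ stays in the convex hull of a bounded set. ∎

### A.2 Proof of Theorem 3.3

Write $u_k=w_k-y^\star$ and $a_k=y_k-y^\star$, so that $u_k=a_k+q_k$. These sequences are bounded by Theorem 3.2.

**Convergence of the query points.** By regularity, convexity and boundedness, there are $\kappa,L>0$ with $h(w_k)\ge\kappa\|u_k\|^2$ and $\|g_k\|\le L\|u_k\|$. By (1),

$$\|u_k+\alpha_kg_k\|^2\le(1-2\kappa\alpha_k+L^2\alpha_k^2)\|u_k\|^2 .$$

By (8),

$$u_{k+1}=u_k+\alpha_kg_k-(1-\beta_k)q_k+(y_{k+1}-y_k). \tag{11}$$

With (9), this gives $\|u_{k+1}\|\le(1-\kappa\alpha_k/2)\|u_k\|+O(k^{-3/4})$ for large $k$. Lemma A.1 yields $u_k=O(k^{-1/4})$.

**The cap becomes inactive.** By (10), $\bar w_k-y^\star=O(k^{-1/4})$, so $\|\bar w_k\|<D_{\mathcal Y}$ eventually. From then on, every step in $[0,\lambda_0]$ respects the cap by convexity. Rule (const.) becomes

$$\theta_k=\epsilon_k\min\Big\{1,\frac{\nu_k\epsilon_k}{\|q_k\|^2}\Big\},\qquad \nu_k=2\lambda_0^2\|A\|^2D^2(1+1/k)^2\to\nu>0 .$$

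Since $q_k$ is bounded, $\sum\theta_k=\infty$. So $a_k\to0$ by (10), and hence $q_k\to0$. It follows that $k\theta_k\to\infty$. Lemma A.1 applied to (10) now gives $a_k=O(k^{-1/4})$, and so $q_k=O(k^{-1/4})$.

**Condition (5) becomes inactive.** The last bound has the same order as the threshold in (5), so we must improve it. Let $\xi_k=(a_k,q_k)$ and $\hat\xi_k=\epsilon_k^{-1/2}\xi_k$. The sequence $\hat\xi_k$ is bounded. By (2) and (8),

$$\hat\xi_{k+1}=\hat\xi_k+\epsilon_k\big(F(\hat\xi_k)+o(1)\big),$$

where

$$F(a,q)=\big(\varphi(q)q,\,-2\lambda_0H(a+q)\big),\qquad\varphi(q)=\min\{1,\nu/\|q\|^2\}.$$

For $\varrho>0$, define

$$W(a,q)=\lambda_0\langle Ha,a\rangle+\frac12\int_0^{\|q\|^2}\min\{1,\nu/t\}\,dt+\varrho\langle a,q\rangle .$$

Its gradient is Lipschitz, and

$$\langle\nabla W,F\rangle=-2\lambda_0\varphi(q)\langle Hq,q\rangle+\varrho\big(\varphi(q)\|q\|^2-2\lambda_0\langle Ha,a+q\rangle\big).$$

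On a ball containing the sequence, $\varphi$ is bounded away from zero. For small $\varrho$, Young's inequality shows that both $W$ and $-\langle\nabla W,F\rangle$ are comparable to $\|a\|^2+\|q\|^2$ on that ball. Hence, for some $\kappa'>0$,

$$W(\hat\xi_{k+1})\le(1-\kappa'\epsilon_k)W(\hat\xi_k)+o(\epsilon_k).$$

Lemma A.1 gives $\hat\xi_k\to0$. So $\|q_k\|^2=o(\epsilon_k)$, which proves (a).

**Convergence of the atoms.** Now $\theta_k=\epsilon_k$, and (8) reads

$$\xi_{k+1}=\xi_k+\epsilon_k\big(M_H\xi_k+o(\|\xi_k\|)\big),\qquad M_H=\begin{pmatrix}0&I\\-2\lambda_0H&-2\lambda_0H\end{pmatrix}. \tag{12}$$

The eigenvalues of $M_H$ solve $\omega^2+2\lambda_0\mu\,\omega+2\lambda_0\mu=0$, where $\mu$ is an eigenvalue of $H$. Thus $-2\operatorname{Re}\omega=\gamma_\pm(\lambda_0\mu)$.

Lemma A.2 gives either the first alternative of (b) or $k^{-1/2}\log\|\xi_k\|\to-\gamma$. The factor $\lambda_k$ between $q_k$ and $e_k$ does not affect this limit. By (2), $s_k-x^\star=O(\|\xi_k\|)$, so the limsup in (b) is at most $-\gamma$.

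Suppose that it is smaller than $-\gamma'$ for some $\gamma'>\gamma$. Since $k^2e_k\to0$, (6) gives

$$e_k=-\frac2{k(k-1)}\sum_{i\ge k}i\,g_i .$$

Hence $q_k=O(e^{-\gamma'\sqrt k})$. Also $u_k=O(\|g_k\|)$ by (2). So $\xi_k=O(e^{-\gamma'\sqrt k})$, a contradiction. This proves (b).

**Convergence of the objective.** By (6),

$$f(x_k)-f^\star=\frac2{k(k-1)}\sum_{i<k}i\,\Delta(s_i)-\langle y^\star,e_k\rangle .$$

Part (c) follows from (b), because $\Delta$ vanishes on $\mathcal X$ only at $x^\star$.

**The penalty method.** Let $\sigma_k\equiv0$. The last two terms of (11) are then $O(1/k)$, so $u_k=O(k^{-1/2})$ by Lemma A.1. Therefore $q_k\to y^\star-y_1$. Since $\lambda_k(1-\beta_k)/\alpha_k\to3/4$, the bounded sequence $\hat u_k=\lambda_ku_k$ satisfies

$$\hat u_{k+1}=\hat u_k-\alpha_k\big(H\hat u_k+\tfrac34(y^\star-y_1)+o(1)\big).$$

Apply Lemma A.1 to $\|\hat u_k+\frac34H^{-1}(y^\star-y_1)\|$, and then use (2). This proves (d). ∎

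### A.3 Proof of Theorem 3.4

**The potential.** Let $k\ge3$ and $m=k/(1+\sqrt{k+1})\in[1,k]$. The points $y_k$, $w_k$ and $z_k$ equal $y_{k-1}+te_k$ with $t=\lambda_0$, $\lambda_0+\lambda_k$ and $\lambda_0k$, respectively. Hence

$$w_k-z_k=(m-1)(y_{k-1}-w_k),\qquad y_k=\Big(1-\frac mk\Big)y_{k-1}+\frac mk w_k .$$

By (1) and the convexity of $h$,

$$\begin{aligned}\langle g_k,y^\star-z_k\rangle&\ge\Delta(s_k)+m\,h(w_k)-(m-1)h(y_{k-1})\\&\ge\Delta(s_k)+k\,h(y_k)-(k-1)h(y_{k-1}).\end{aligned}$$

Define $\Phi_k=k\,h(y_k)+\|z_{k+1}-y^\star\|^2/(4\lambda_0)$. Expanding the square with Proposition 3.1 gives

$$\Phi_k\le\Phi_{k-1}-\Delta(s_k)+\lambda_0\|g_k\|^2\qquad(k\ge3). \tag{13}$$

This holds for every dual solution $y^\star$. For the one in (7), it gives $\Phi_k\le\Phi_{k-1}-\Delta(s_k)/2$.

**The first two iterations.** The points $z_1,z_2,z_3,y_2,w_1,w_2$ lie within distance $R$ of $y^\star$. By (7),

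$$h(w)=\max_{x\in\mathcal X}\big\{\langle y^\star-w,Ax-b\rangle-\Delta(x)\big\}\le\frac{\|w-y^\star\|^2}{4\Lambda}.$$

So $\Phi_2\le R^2/(2\lambda_0)$. By (1), $\Delta(s_1)+\Delta(s_2)\le2RG\le R^2/(2\lambda_0)$.

**The bounds.** Summing (13) gives the claimed bounds on $\sum\Delta(s_k)$ and $h(y_k)$. It also gives $\|z_k-y^\star\|\le\sqrt2R$, and the same bound for the averages $y_k$. Therefore

$$\|e_k\|=\frac{\|z_k-y_{k-1}\|}{\lambda_0k}\le\frac{2\sqrt2R}{\lambda_0k}.$$

By (6), $\Delta(x_k)\le3R^2/(\lambda_0k)$. The bound on $f(x_k)-f^\star=\Delta(x_k)-\langle y^\star,e_k\rangle$ follows. The bounds on $y_k$ and $e_k$ also verify the cap and (5) under the stated conditions on $D_{\mathcal Y}$ and $D$.

**Convergence of the multipliers.** By (7), $\sum\|g_k\|^2<\infty$. So (13) shows that $\Phi_k$ converges for every choice of dual solution.

Let $y'$ and $y''$ be cluster points of $y_k$. Both are dual solutions, since $h(y_k)\to0$. Subtracting their potentials shows that $\langle z_k,y'-y''\rangle$ converges. Its average $\langle y_k,y'-y''\rangle$ then converges as well. Hence $\langle y',y'-y''\rangle=\langle y'',y'-y''\rangle$, so $y'=y''$. ∎

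### A.4 Proof of Theorem 3.5

Let $\bar y=\lim y_k$, $a_k=y_k-\bar y$ and $u_k=w_k-\bar y$. By Theorem 3.4, $u_k\to0$. For large $k$, the atom $s_k$ is the projector onto some $v+\zeta_k$ with $\zeta_k\perp v$. The norms $\|\zeta_k\|$ and $\|s_k-x^\star\|$ are comparable, so $\sum\|\zeta_k\|^2<\infty$ by (4). Sums involving $\zeta_k$ start at a fixed large index.

**Splitting the multiplier space.** Let $\bar T=T(\bar y)\succeq0$ and $N=\ker\bar T$. Decompose $E$ orthogonally into

$$E_0=\ker J,\qquad E_2=J^\top N,\qquad E_1=(E_0+E_2)^\perp,$$

with projectors $P_0,P_1,P_2$. By (3),

$$Ju_k=-\bar T\zeta_k+O(\|u_k\|\|\zeta_k\|). \tag{14}$$

Project (14) onto $N$. The map $P_NJ$ has kernel $E_2^\perp$, so

$$P_2u_k=O(\|u_k\|\|\zeta_k\|). \tag{15}$$

Applying $\bar T^+$ to (14) now gives

$$P_{N^\perp}\zeta_k=-\bar T^+JP_1u_k+o(\|\zeta_k\|). \tag{16}$$

Since $P_1J^\top$ vanishes on $N$, (3) and (16) give

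$$P_1g_k=-\bar HP_1u_k+o(\|\zeta_k\|),\qquad\bar H=2P_1J^\top\bar T^+J\big|_{E_1}. \tag{17}$$

The map $J$ sends $E_1$ injectively into $N^\perp$, so $\bar H\succ0$.

By (8), $a_k=(a_{k-1}+\epsilon_ku_k)/(1+\epsilon_k)$. Define $\xi_k=(P_1a_k,\,P_1q_k,\,P_2a_{k-1})$. Then (8), (15) and (17) yield

$$\xi_{k+1}=\xi_k+\epsilon_k\big(M\xi_k+o(\|\xi_k\|+\|\zeta_k\|)\big),\qquad M=M_{\bar H}\oplus(-I). \tag{18}$$

All eigenvalues of $M$ have negative real part. To apply Lemma A.2, we need to show that $\zeta_k=O(\|\xi_k\|)$.

**A weighted sum is finite.** We claim that $\sum k\|\zeta_k\|^2<\infty$. Suppose instead that

$$t_j=\sum_k\min\{k,j\}\|\zeta_k\|^2\uparrow\infty .$$

In a Euclidean norm adapted to $M$, (18) and Young's inequality give

$$\|\xi_{k+1}\|^2\le(1-\kappa\epsilon_k)\|\xi_k\|^2+\epsilon_k\,o(\|\zeta_k\|^2)$$

for some $\kappa>0$. Multiply by $\min\{k+1,j\}/\epsilon_{k+1}$, which is at most $(1+2/k)\min\{k,j\}/\epsilon_k$. Sum over $k$, using $2/k=o(\epsilon_k)$. Together with (16), this gives, as $j\to\infty$,

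$$\sum_k\min\{k,j\}\big(\|\xi_k\|^2+\|P_{N^\perp}\zeta_k\|^2\big)=o(t_j). \tag{19}$$

For each large $j$, there is therefore an $m\in[j,2j]$ with $\|(P_1+P_2)a_m\|^2\le t_j/j^2\le4t_m/m^2$. Along these indices,

$$(P_1+P_2)a_m=o(t_m/m).$$

Pass to a subsequence of them along which

$$\frac1{t_m}\sum_k\min\{k,m\}\frac{\zeta_k\zeta_k^\top}{1+\|\zeta_k\|^2}\to Q .$$

Then $Q\succeq0$ and $\operatorname{tr}Q=1$. By (19), the range of $Q$ lies in $N$.

By (3), $P_0g_k=P_0B(\zeta_k\zeta_k^\top)/(1+\|\zeta_k\|^2)$ is summable. So $P_0z_k$ converges, and its limit is that of its averages, $P_0\bar y$. Proposition 3.1 then gives, for every $m$,

$$P_0a_m=-\frac{2\lambda_0}m\sum_{k\ge1}\min\{k,m\}P_0g_k . \tag{20}$$

Since $\langle\bar T,Q\rangle=0$, we obtain along the subsequence

$$-h(y_m)\le\langle T(y_m),Q\rangle=\langle a_m,B(Q)\rangle=-\frac{2\lambda_0t_m}m\big(\|P_0B(Q)\|^2+o(1)\big).$$

Now $y^\star-\bar y\in E_0$, and strict complementarity gives

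$$\langle y^\star-\bar y,B(Q)\rangle=\langle T(y^\star),Q\rangle\ge\delta .$$

So $P_0B(Q)\ne0$, and $m\,h(y_m)\to\infty$ along the subsequence. This contradicts Theorem 3.4 and proves the claim.

**The atoms are controlled by $\xi_k$.** The claim gives $\zeta_k=o(\epsilon_k)$, so $(P_1+P_2)u_k=o(\epsilon_k)$ by (14). It also gives $P_0a_k=O(1/k)$ by (20), and $P_0q_k=O(k^{-3/2})$ by (6). Thus $u_k=o(\epsilon_k)$, and (15) improves to

$$P_2u_k=o(\epsilon_k\|\zeta_k\|).$$

By (8),

$$u_{k+1}=u_k+(1+\epsilon_{k+1})\alpha_kg_k+\big((1+\epsilon_{k+1})\beta_k-1\big)q_k,\qquad q_k=\frac{u_k-a_{k-1}}{1+\epsilon_k}.$$

The coefficient of $q_k$ is $O(\epsilon_k)$. Project onto $E_2$ and divide by $\alpha_k$ to get

$$P_2g_k=O(\|\xi_k\|)+o(\|\zeta_k\|+\|\zeta_{k+1}\|).$$

By (17), the same estimate holds for $P_1g_k$. On the other hand, $(P_1+P_2)g_k=2J^\top\zeta_k+O(\|\zeta_k\|^2)$. The map $\zeta\mapsto2J^\top\zeta=A(v\zeta^\top+\zeta v^\top)$ is injective by assumption. So there is a $C>0$ such that, for large $k$,

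$$\|\zeta_k\|\le C\|\xi_k\|+\tfrac18\|\zeta_{k+1}\| .$$

Suppose that $\|\zeta_k\|>2C\|\xi_k\|$ at some large $k$. Then $\|\zeta_{k+1}\|>4\|\zeta_k\|$, while (18) gives $\|\xi_{k+1}\|\le\|\zeta_k\|/C$. The supposed inequality therefore holds again at $k+1$. By induction $\|\zeta_k\|\to\infty$, which is impossible. Hence $\|\zeta_k\|\le2C\|\xi_k\|$ for all large $k$.

**The rate.** Lemma A.2 now applies to (18). If $\xi_k$ vanishes eventually, then so does $\zeta_k$. Otherwise $k^{-1/2}\log\|\xi_k\|\to-\gamma$, with $\gamma$ as in the statement, and the limsup for the atoms is at most $-\gamma$.

For equality, let $P=P_1+P_2$. We have $Pq_k=O(\|\xi_k\|)$, so $k^2Pe_k\to0$. By (6),

$$Pe_k=-\frac2{k(k-1)}\sum_{i\ge k}i\,Pg_i .$$

Also $Pu_k=O(\|\zeta_k\|)$ by (14). A larger exponent for $\zeta_k$ would thus pass to $Pq_k$, to $Pa_k$, and hence to $\xi_k$, a contradiction.

Finally, $\sum k\|s_k-x^\star\|<\infty$, so (6) gives $x_k-x^\star=O(k^{-2})$. ∎

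### A.5 Proof of Proposition 5.1

Suppose that $s_k\ne0$ for all large $k$. The oracle returns $0$ whenever $w_k>y^\star$, so eventually $w_k\le y^\star$. Nonzero atoms have trace $\tau$, so these atoms are also oracle outputs for the regular problem with $\operatorname{tr}x=\tau$.

Slater's condition passes to the larger domain, so $y_k$ and $w_k$ are bounded by Theorem 3.2. The argument of Section A.2 uses the oracle only at large $k$. It therefore gives (12).

Since $\lambda_0\mu<2$, the matrix $M_H$ has an eigenvalue $\omega$ with $\operatorname{Im}\omega>0$. Identify $\mathbb R^2$ with $\mathbb C$ so that $M_H$ acts as multiplication by $\omega$. Unless $\xi_k$ vanishes eventually,

$$\xi_{k+1}=\big(1+\epsilon_k(\omega+o(1))\big)\xi_k .$$

The argument of $\xi_k$ then has eventually positive increments that tend to zero and have a divergent sum. So $\xi_k$ visits the open half-plane $\{a+q>0\}$ infinitely often. This means that $w_k>y^\star$ infinitely often, a contradiction. ∎
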